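\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}\newtheorem{example}{Example}[section]
\newcommand{\Rs}{\mathcal R}\newcommand{\Ps}{\mathcal P}
\newcommand{\As}{\mathcal A}\newcommand{\Ds}{\mathcal D}
\newcommand{\E}{\mathbb E}\newcommand{\C}{\mathbb C}
\newcommand{\ii}{{\bm i}}\newcommand{\jj}{{\bm j}}\newcommand{\mm}{{\bm m}}
\newcommand{\XX}{\mathbf X}\newcommand{\ee}{\mathbf e}
\newcommand{\tg}{\widetilde\gamma_n}
\begin{document}
\title{The discrete copula of a large sparse table}
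\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The discrete copula of a contingency table is found by rescaling its probability array until every margin is uniform. We ask how many observations are needed to estimate it when the variables have up to $r$ categories. In any fixed dimension, under a boundedness and non-degeneracy condition which allows unknown structural zeros, the minimax mean squared error for bounded linear functionals of the copula is shown to be of order $n^{-1}+e^{-\Theta(\Lambda)}$, where $\Lambda=\log r/\log(1+r\log r/n)$. The lower bound already holds for Yule's coefficient. Consistent estimation is therefore possible exactly when $n\ge r^{1-o(1)}$, which includes samples that miss almost every row and every column. Root-$n$ estimation becomes possible at $n\asymp r\log r$. From that size on, a polynomial estimator of the whole discrete copula has the same Gaussian approximation as in a fixed table. The empirical discrete copula, in contrast, can require $n$ of order $r^2$ to reach the root-$n$ rate.
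\end{abstract}

\section{Introduction}\label{sec:intro}

For continuous data, ignorance of the margins does not slow down inference on dependence. Ranks eliminate the margins exactly, and the empirical copula converges at rate $n^{-1/2}$ whatever they are \citep{Fermanian04,Segers12}.

For discrete data, \citet{Geenens20} proposed to eliminate the margins by multiplying the slices of the probability array by constants until all margins are uniform. Inference for this discrete copula was developed by \citet{KM24} in two dimensions and by \citet{GKM25} in general. The latter paper shows that the rescaled empirical table is root-$n$ consistent and asymptotically normal, with a sandwich covariance, and deduces the limit law of Yule's coefficient $\Upsilon$, the discrete counterpart of Spearman's rho. The table is held fixed in these results. However, the rescaling involves one unknown constant per category, so that the margins are no longer free of charge. This raises the question studied here: \emph{how many observations does a discrete copula need when the variables have $r$ categories?}

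Existing work on large tables concerns the rescaled data themselves. \citet{Landa22} proved concentration for the scaling factors of positive random matrices. \citet{DLP26} allow zero entries and obtain consistency against bounded test functions, in a regime where the total count is much larger than $r^{3/2}\sqrt{\log r}$. Their central limit theorem is for the average of many copies of one matrix. \citet{Liu24} expand the mean squared error of the rescaled table when the target margins are the true ones, for $n$ of order at least $r^3$. These results are bivariate, and they do not say what the best estimator can achieve.

Minimax results are available when only \emph{one} margin is standardised, in the language of off-policy evaluation \citep{Ma22} or covariate adjustment \citep{Zeng24}. The target is then a sum of explicit functions of one category each. It can be handled by polynomial approximation and moment matching, as in \citet{LNS99} and \citet{WuYang19}. With two or more margins, the scaling factors solve a nonlinear system and each of them depends on the entire table.

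Our main results are Theorems~\ref{thm:main} and~\ref{thm:yule}. They show that the difficulty of the problem is governed, for all $n$ and $r$, by
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{\log r}{\log\left(1+\frac{r\log r}{n}\right)},
\end{equation}
the minimax mean squared error being of order $n^{-1}+e^{-\Theta(\Lambda)}$. Two thresholds follow. The first is $n=r^{1-o(1)}$, for consistency. A margin-free measure of dependence can thus be estimated from a sample far too small to estimate the margins that it removes. (\citealp{KV18}, found a comparable phenomenon for the explained variance in linear regression.) The second threshold is $n\asymp r\log r$, for the root-$n$ rate. Above it, we recover the Gaussian limit of \citet{GKM25} for the whole copula process, in the uniform norm. The orders of both thresholds are the same in every dimension $d$, although the table may have $r^d$ cells.

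The estimator combines the interpolation method of \citet{Barvinok16} with unbiased estimation of Taylor terms from independent subsamples, as in \citet{KL23}. Its analysis rests on two bounds proved here. The copula map is holomorphic on a neighbourhood whose size, in a suitable norm, does not depend on the table (Proposition~\ref{prop:holo}). As a consequence, its derivatives of every order have mean squares controlled by the number of categories rather than the number of cells (Lemma~\ref{lem:key}).

Section~\ref{sec:cop} recalls the discrete copula and shows how its empirical version fails in large tables. Section~\ref{sec:large} studies the copula map. Section~\ref{sec:est} defines the estimator and gives its properties. Section~\ref{sec:yule} treats Yule's coefficient and the lower bound, and Section~\ref{sec:ccl} concludes. Proofs are in Appendix~\ref{app:proofs}.

\section{Discrete copulas}\label{sec:cop}

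Let $d\ge2$ and $r_1,\dots,r_d\ge2$. Write $[m]=\{1,\dots,m\}$, $\Rs=[r_1]\times\dots\times[r_d]$ and $r=\max_\ell r_\ell$. An \emph{array} is an element $a$ of $\C^\Rs$. We denote by $u$ the uniform probability array and by $\ee_\ii$ the unit mass at $\ii$. For a function $f$ on $\Rs$, put $a(f)=\sum_\ii a_\ii f(\ii)$, and let $fa$ be the entrywise product. For $B\subseteq\Rs$, put $a(B)=\sum_{\ii\in B}a_\ii$.

A \emph{slice} is a set $\{\ii:i_\ell=i\}$, and the \emph{margins} of $a$ are its sums $a^{(\ell)}_i$ over slices. We use the norms
\[
\|a\|_1=\sum_\ii|a_\ii|\qquad\text{and}\qquad
\|a\|_*=\max_{\ell\in[d]}\max_{i\in[r_\ell]}\ r_\ell\sum_{\ii:\,i_\ell=i}|a_\ii|\ \ge\ \|a\|_1 .
\]
Let $\As$ be the space of \emph{additive} functions $v(\ii)=v_1(i_1)+\dots+v_d(i_d)$.

Suppose that $p$ is a probability array and that $e^vp$ has the margins of $u$ for some real $v\in\As$. Then $\gamma_p=e^vp$ is the unique minimiser of the Kullback--Leibler divergence to $p$ among probability arrays with those margins \citep{Csiszar75}. It is called the \emph{copula array} of $p$. Up to a relabelling of the grid, the \emph{discrete copula} of $p$ is $F_{\gamma_p}$, where
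\[
F_a(\jj)=a([j_1]\times\dots\times[j_d]),\qquad\jj\in\Rs .
\]
For $d=2$, \emph{Yule's coefficient} is the correlation of the two indices under $\gamma_p$:
\[
\Upsilon(p)=\gamma_p(s_1s_2),\qquad s_\ell(i_\ell)=\Big(i_\ell-\frac{r_\ell+1}2\Big)\sqrt{\frac{12}{r_\ell^2-1}} .
\]
Since $|s_\ell|\le\sqrt3$ and $u(s_\ell^2)=1$, we have $u(|s_\ell|)\ge1/\sqrt3$.

Throughout, $\XX_1,\XX_2,\dots$ are i.i.d.\ with array $p$, the first $n$ are observed, and $p_n=n^{-1}\sum_{t\le n}\ee_{\XX_t}$. The empirical copula array $\widehat\gamma_n$ is the copula array of $(np_n+q)/(n+1)$, where $q$ is uniform on the support of $p$. For a fixed $p$ admitting a copula array, \citet[Theorem~4.1]{GKM25} show that $\sqrt n(\widehat\gamma_n-\gamma_p)$ converges to a centred normal law with an explicit covariance $\Sigma_\gamma$. In a large table this approximation can be spoiled by an incidental-parameter bias in the sense of \citet{NS48}.

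\begin{example}\label{ex:plug}
Take an $r\times2$ table with $r$ even, $p_{i1}=\pi_i/r$ and $p_{i2}=(1-\pi_i)/r$, where $\pi_i=1/2$ for $i\le r/2$ and $\pi_i=1/5$ otherwise. Let $\widehat\Upsilon_n=\widehat\gamma_n(s_1s_2)$. We show in Appendix~\ref{app:proofs} that, as $r\to\infty$ and $n/r\to\infty$,
\begin{equation}\label{eq:plug}
\widehat\Upsilon_n-\Upsilon(p)=\Big(\frac{\sqrt3}{54}+o_P(1)\Big)\frac rn+O_P(n^{-1/2}).
\end{equation}
Hence $\widehat\Upsilon_n$ is not root-$n$ consistent when $n=o(r^2)$, even though every expected cell count tends to infinity. \qed
\end{example}

\section{Copula arrays of large tables}\label{sec:large}

\subsection{A class of probability arrays}

Some restriction on $p$ is unavoidable. Even in a $2\times2$ table, a row of tiny probability goes unobserved and yet has a decisive effect on $\Upsilon$. Fix $K>1$, and let $\Ps_K$ be the set of probability arrays satisfying the following condition.

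\begin{condition}\label{cond}
$p\le Ku$ entrywise, and $p(v_+)\ge K^{-1}u(v_+)$ for every real $v\in\As$ with $u(v)=0$, where $v_+=\max(v,0)$.
\end{condition}

The class $\Ps_K$ is convex and contains every probability array with $K^{-1}u\le p\le Ku$. No smoothness or low-rank structure is imposed. From now on, $c$ and $C$ denote positive constants which depend only on $d$ and $K$, and may change from one occurrence to the next. Named constants also depend only on $d$ and $K$.

\begin{lemma}\label{lem:pot}
Let $p\in\Ps_K$.
\begin{itemize}
\item[(a)] There is a unique real $v_p\in\As$ such that $\gamma_p=e^{v_p}p$ has uniform margins, and $\|v_p\|_\infty\le C$.
\item[(b)] For every array $a$ there is a unique $T_pa\in\As$ such that $(T_pa)\gamma_p$ has the same margins as $a$. The map $T_p$ is linear, and $\|T_pa\|_\infty\le C\|a\|_*$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

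\begin{remark}
Structural zeros are allowed and need not be known. In fact, $p$ lies in some $\Ps_K$ if and only if (i) its support is the support of a copula array, which is Condition~3.1 of \citet{GKM25}, and (ii) no non-zero additive function vanishes on that support. Necessity follows from Lemma~\ref{lem:pot}(a). Conversely, let $\gamma$ be a copula array as in (i). If $u(v)=0$ and $p(v_+)=0$, then $\gamma(v)=0$ forces $v$ to vanish on the support, so $v=0$. Compactness of the unit sphere then provides $K$. \qed
\end{remark}

\subsection{Analyticity results}

We now extend $p\mapsto\gamma_p$ to complex arrays. Related fixed-point and inverse-function arguments appear in \citet{CL20} and \citet{DLP26}. It is essential below that the neighbourhood is measured in $\|\cdot\|_*$, because this admits perturbations concentrated on a few cells per slice.

\begin{proposition}\label{prop:holo}
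There are $\delta\in(0,1]$ and a holomorphic map $G$ from
\[
\mathcal U=\{a\in\C^\Rs:\|a-p\|_*<\delta\text{ for some }p\in\Ps_K\}
\]
to the arrays with uniform margins, real on real arrays, such that $G(p)=\gamma_p$ on $\Ps_K$. For all $a\in\mathcal U$ and all arrays $h$,
\begin{equation}\label{eq:Gbounds}
\|G(a)\|_*\le C,\qquad\|DG(a)h\|_*\le C\|h\|_*,\qquad\|DG(a)h\|_1\le C\|h\|_1 .
\end{equation}
For $p\in\Ps_K$, we have $(DG(p)h)(f)=h(\varphi_{p,f})$, where $\varphi_{p,f}=e^{v_p}\{f-T_p(f\gamma_p)\}$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

Thus $\varphi_{p,f}$ is the influence function of $\gamma_p(f)$. It satisfies $p(\varphi_{p,f})=0$ and $\|\varphi_{p,f}\|_\infty\le C\|f\|_\infty$.

\subsection{Polynomial approximation}

A sparse sample gives no estimate of $p$ that is close in $\|\cdot\|_*$, so we expand $G$ around the known array $u$. The Taylor series need not converge at $p$. However, $G$ is holomorphic near the whole segment from $u$ to $p$, and a change of variable in the manner of \citet[Section~2.2]{Barvinok16} restores convergence.

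Put $\kappa=\delta/\{8(K+1)\}$ and
\[
\phi(z)=-\kappa\log\{1-(1-e^{-1/\kappa})z\}.
\]
This is the generating function of a logarithmic distribution on $\{1,2,\dots\}$. Let $\omega_{kj}$ be the probability that a sum of $j$ independent variables with that distribution is at most $k$. Define
\[
G_k(a)=\sum_{j=0}^k\frac{\omega_{kj}}{j!}\,D^jG(u)[a-u,\dots,a-u].
\]

\begin{lemma}\label{lem:poly}
There is a constant $R>1$ such that, if $p\in\Ps_K$, $\|a-p\|_*\le\delta/4$ and $k\ge1$, then
\[
\|G_k(a)-G(a)\|\le CR^{-k},\qquad\|DG_k(a)h-DG(a)h\|\le CR^{-k}\|h\|,
\]
where $\|\cdot\|$ is either $\|\cdot\|_1$ or $\|\cdot\|_*$. In particular, $G_k$ satisfies \eqref{eq:Gbounds} at such $a$, uniformly in $k$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

\section{The polynomial discrete copula}\label{sec:est}

Being a polynomial of degree at most $k$, $G_k(p)$ can be estimated without bias from $k$ independent subsamples. With $\Lambda$ as in \eqref{eq:Lambda}, take
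\begin{equation}\label{eq:k}
k=\max\Big\{1,\Big\lfloor\min\Big(c_0\Lambda,\frac{\log n}{\log R}\Big)\Big\rfloor\Big\}.
\end{equation}
The small constant $c_0$ is fixed in the proof of Theorem~\ref{thm:main}, where we also check that $k\le n$. Write $(k)_j=k!/(k-j)!$.

\begin{definition}
Split the sample into $k$ blocks with sizes $n_b\in\{\lfloor n/k\rfloor,\lceil n/k\rceil\}$ and empirical arrays $q_1,\dots,q_k$. The polynomial copula array of the sample is
\begin{equation}\label{eq:est}
\tg=\sum_{J\subseteq[k]}\frac{\omega_{k|J|}}{(k)_{|J|}}\,D^{|J|}G(u)[\,q_b-u:b\in J\,],
\end{equation}
and $F_{\tg}$ is its polynomial discrete copula.
\end{definition}

The array $\tg$ has exactly uniform margins, since $G(u)=u$ and all derivatives of $G$ have zero margins. Its entries may be negative. Its only tuning input is an upper bound on $K$.

\begin{remark}
The derivatives in \eqref{eq:est} are explicit. We have $T_ua(\ii)=\sum_\ell r_\ell a^{(\ell)}_{i_\ell}-(d-1)a(1)$. Work with polynomials in $t_1,\dots,t_k$ subject to $t_b^2=0$, and put $h=\sum_bt_b(q_b-u)$. Starting from $z=0$, repeat $k$ times the step
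\[
z\leftarrow-T_u\{(e^z-1-z)u+e^zh\}.
\]
This is the iteration in the proof of Proposition~\ref{prop:holo}, and each step makes one more degree exact. The derivative indexed by $J$ is then the coefficient of $\prod_{b\in J}t_b$ in $e^z(u+h)$. The cost is $O(k^23^k|\Rs|)$ operations, which by \eqref{eq:k} is polynomial in $n$ and $|\Rs|$ for fixed $d$ and $K$. \qed
\end{remark}

Cauchy's estimates bound $D^jG_k(p)[\ee_{\ii_1},\dots,\ee_{\ii_j}]$ by a multiple of $r^{j-1}$. The next lemma shows that at random cells its typical size is only of order $r^{(j-1)/2}$, and it tracks the dependence on $j$.

\begin{lemma}\label{lem:key}
Let $H:\C^\Rs\to\C^m$ be linear with $|Ha|\le\|a\|_1$ for all $a$, where $|\cdot|$ is the Euclidean norm. For all $p\in\Ps_K$ and $j,k\ge1$,
\[
\E\,\big|HD^jG_k(p)[\ee_{\XX_1},\dots,\ee_{\XX_j}]\big|^2\le C\,(Cj^2r)^{j-1}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

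Let $\mathbb W_n=\sqrt n\,DG(p)(p_n-p)$, so that $\mathbb W_n(f)=n^{-1/2}\sum_{t\le n}\varphi_{p,f}(\XX_t)$. Let $\mathbb Z_p$ be a centred Gaussian array with the same covariance. This is the delta-method covariance of $p\mapsto\gamma_p$, and hence it is the matrix $\Sigma_\gamma$ of \citet{GKM25}.

\begin{theorem}\label{thm:main}
There are constants $c_0$ and $C_0$ such that the following statements hold for all table sizes and all $p\in\Ps_K$.
\begin{itemize}
\item[(a)] For all $n\ge1$ and all $f$ with $\|f\|_\infty\le1$,
\[
\E\,|\tg(f)-\gamma_p(f)|^2\le C\big(n^{-1}+e^{-c\Lambda}\big).
\]
\item[(b)] Let $n\ge C_0r\log r$ and $\epsilon_n=(r+\log^2n)/n$. Then $\sqrt n(\tg-\gamma_p)=\mathbb W_n+\mathbb V_n$, where
\[
\sup_{\|f\|_\infty\le1}\E\,|\mathbb V_n(f)|^2\le C\epsilon_n,\qquad\E\,\|F_{\mathbb V_n}\|_\infty\le C\epsilon_n^{1/4}.
\]
\item[(c)] As $n\to\infty$, uniformly over table sizes with $C_0r\log r\le n$ and over $p\in\Ps_K$,
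\[
\sup_\Phi\Big|\E\,\Phi\big(\sqrt n\,(F_{\tg}-F_{\gamma_p})\big)-\E\,\Phi\big(F_{\mathbb Z_p}\big)\Big|\to0 .
\]
The supremum is over all $\Phi:\mathbb R^\Rs\to[-1,1]$ that are $1$-Lipschitz for $\|\cdot\|_\infty$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

The condition $n\ge C_0r\log r$ implies $r/n\le C/\log n$. Thus $\epsilon_n\to0$ whether $r$ grows or stays fixed.

\section{Application to Yule's coefficient}\label{sec:yule}

Let $d=2$ and $\widetilde\Upsilon_n=\tg(s_1s_2)$. Define the minimax risk
\[
\mathcal M_n=\inf_{Y_n}\sup_{p\in\Ps_K}\E\,\{Y_n-\Upsilon(p)\}^2,
\]
where the infimum is over all estimators based on $n$ observations.

\begin{theorem}\label{thm:yule}
For all $n\ge1$ and $r_1,r_2\ge2$,
\[
c\big(n^{-1}+e^{-C\Lambda}\big)\ \le\ \mathcal M_n\ \le\ C\big(n^{-1}+e^{-c\Lambda}\big),
\]
and $\widetilde\Upsilon_n$ satisfies the upper bound. Moreover, for every estimator there is a $p$ with $K^{-1}u\le p\le Ku$ under which the squared error is at least the left-hand side with probability at least $1/6$.
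\end{theorem}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

For large $r$, the exponent $\Lambda$ is close to $1/\epsilon$ when $n=r^{1-\epsilon}$. It is equivalent to $\log r/\log\log r$ when $n\asymp r$, and it is of order $n/r$ when $n\ge r\log r$.

\begin{corollary}\label{cor}
Let $n\to\infty$, with $r_1$ and $r_2$ depending on $n$.
\begin{itemize}
\item[(a)] $\mathcal M_n\to0$ if and only if $\liminf\log n/\log r\ge1$.
\item[(b)] There is a constant $c_1>0$ such that $n\mathcal M_n\to\infty$ if $n\le c_1r\log r$. If $n\ge C_0r\log r$, then $n\mathcal M_n$ stays bounded.
\end{itemize}
\end{corollary}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

For instance, $n\sim r/\log^{100}r$ observations suffice for consistency in an $r\times r$ table, although the proportion of non-empty rows and columns then tends to zero. The first Taylor terms indicate why. With $f=s_1s_2$, $h=p-u$ and $y_\ell(\ii)=r_\ell h^{(\ell)}_{i_\ell}$, the terms of degree at most two in $G(u+h)(f)$ are
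\[
h(f)-h\big((y_1+y_2)f\big)+u(y_1y_2f).
\]
The middle term is an average over rows and columns. It can be estimated from the pairs of observations that happen to share a row or a column, without estimating any individual value of $y_\ell$.

\begin{remark}
The lower bound holds in every dimension: multiply the bivariate arrays by uniform distributions in the other coordinates. Both thresholds also apply to the copula $F_{\gamma_p}$ in the uniform norm. Indeed, for $d=2$, summation by parts gives
\[
\Upsilon(p)=\frac{12}{\sqrt{(r_1^2-1)(r_2^2-1)}}\sum_\jj\{F_{\gamma_p}(\jj)-F_u(\jj)\},
\]
a $16$-Lipschitz function of $F_{\gamma_p}$, so the lower bounds transfer. In the other direction, the root-$n$ rate is given by Theorem~\ref{thm:main}. Since its margins are uniform, $F_{\gamma_p}$ is determined to within $d/m$ by its values at $m^d$ grid points. Consistency then follows from Theorem~\ref{thm:main}(a) by letting $m$ grow slowly. \qed
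\end{remark}

\begin{remark}
Suppose that $K^{-1}u\le p\le Ku$, and let $\sigma_\Upsilon^2=p(\varphi_{p,s_1s_2}^2)$. Then $\sigma^2_\Upsilon\ge c\min_{v\in\As}u(|s_1s_2-v|^2)=c$. By Theorem~\ref{thm:main}(b) and Lindeberg's theorem, $\sqrt n(\widetilde\Upsilon_n-\Upsilon)/\sigma_\Upsilon$ is asymptotically standard normal when $n\ge C_0r\log r$. To avoid estimating $\sigma_\Upsilon$, compute the estimator on a fixed number $m\ge2$ of equal batches, each of size at least $C_0r\log r$. Student's interval with $m-1$ degrees of freedom then has asymptotically exact coverage. \qed
\end{remark}

\section{Conclusion}\label{sec:ccl}

Removing unknown margins with $r$ categories takes $r^{1-o(1)}$ observations for consistency, and of order $r\log r$ observations for root-$n$ inference. Beyond the second threshold, the fixed-table Gaussian theory of the discrete copula is valid again, provided the empirical copula array is replaced by a polynomial one.

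The constants in front of $\Lambda$ in the two bounds of Theorem~\ref{thm:yule} differ, and we have not determined the exact one. The values of $\kappa$ and $c_0$ given by the proofs are very conservative, so practical use of \eqref{eq:est} would require data-driven tuning, which is not studied here. Tables whose marginal probabilities have different orders of magnitude fall outside Condition~\ref{cond} for fixed $K$, and their rates remain open.

\appendix
\section{Proofs}\label{app:proofs}

Throughout, $\lambda=n/r$ and $x=(\log r)/\lambda$. Then
\begin{equation}\label{eq:x}
(1+x)^\Lambda=r,\qquad\frac\Lambda\lambda=\frac{x}{\log(1+x)},\qquad\sqrt{1+x}\le\frac\Lambda\lambda\le1+x .
\end{equation}

\subsection*{Proof of Lemma~\ref{lem:pot}}

For real $v\in\As$, let $v_\ell(i)$ be the average of $v$ over the slice $\{i_\ell=i\}$, minus $(1-1/d)u(v)$. Then $v=\sum_\ell v_\ell$ and
\begin{equation}\label{eq:dec}
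\sum_\ell u(|v_\ell|)\le2d\,u(|v|),\qquad\text{so that}\qquad|a(v)|\le2d\,\|a\|_*\,u(|v|).
\end{equation}
We also have
\begin{equation}\label{eq:coer}
u(|v|)\le C\,p(|v|).
\end{equation}
To see this, assume without loss of generality that $u(v)\ge0$, and put $v^0=v-u(v)$. Condition~\ref{cond} gives $u(|v^0|)=2u(v^0_+)\le2Kp(v^0_+)\le2Kp(|v|)$. It also gives $u(v)=p(v)-p(v^0)\le p(|v|)+Ku(|v^0|)$.

(a) On the real $v^0\in\As$ with $u(v^0)=0$, we have $p(e^{v^0})\ge p(v^0_+)\ge u(|v^0|)/(2K)$. Hence $p(e^{v^0})$ attains a minimum $Z\le1$, at some $v^0$ with $u(|v^0|)\le2K$. By Jensen's inequality, $Z\ge e^{p(v^0)}\ge e^{-2K^2}$. Put $v=v^0-\log Z$, so that $u(|v|)\le C$. The first-order conditions say that $e^vp$ has uniform margins.

Fix a slice $\{i_\ell=i\}$, and let $\mu$ be $r_\ell p$ restricted to it. Its mass lies in $[1/K,K]$; the lower bound is Condition~\ref{cond} for the centred indicator of the slice. Let $y=\sum_{m\ne\ell}v_m$. The marginal constraint reads $e^{-v_\ell(i)}=\mu(e^y)$. From $p\le Ku$ and \eqref{eq:dec} we get $\mu(|y|)\le C$, so $\mu(e^y)\ge c$ by Jensen's inequality. Thus $v_\ell\le C$ for every $\ell$. This in turn gives $\mu(e^y)\le C$, and so $v_\ell\ge-C$.

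Any two solutions agree on the support of $p$, because the copula array is unique. They then agree everywhere by \eqref{eq:coer}.

(b) It suffices to treat real $a$. Write $\gamma=\gamma_p$. By \eqref{eq:coer} and (a), $u(|v|)^2\le C\gamma(v^2)$, so $\gamma(vv')$ is an inner product on the real additive functions. The arrays $v\gamma$ and $a$ have the same margins if and only if $\gamma(vv')=a(v')$ for all $v'\in\As$. This determines a unique $v$, linear in $a$. By \eqref{eq:dec},
\[
u(|v|)^2\le C\gamma(v^2)=Ca(v)\le C\|a\|_*\,u(|v|),
\]
so $u(|v|)\le C\|a\|_*$. Finally,
\[
v_\ell(i)=r_\ell a^{(\ell)}_i-r_\ell\sum_{\ii:\,i_\ell=i}\gamma_\ii\sum_{m\ne\ell}v_m(i_m).
\]
Since $\gamma\le Cu$, \eqref{eq:dec} yields $|v_\ell(i)|\le\|a\|_*+Cu(|v|)\le C\|a\|_*$. \qed

\subsection*{Proof of Proposition~\ref{prop:holo}}

Fix $p\in\Ps_K$, and write $\gamma=\gamma_p$, $w=e^{v_p}$ and $T=T_p$. For $z\in\As$ we have $T(z\gamma)=z$. Hence $e^zw(p+h)$ has uniform margins if and only if $z$ is a fixed point of
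\[
\Psi_h(z)=-T\{(e^z-1-z)\gamma+e^zwh\}.
\]
By Lemma~\ref{lem:pot}, $\|\Psi_h(0)\|_\infty\le C\|h\|_*$. On the ball $\|z\|_\infty\le\rho\le1$, the map $\Psi_h$ has Lipschitz constant at most $C(\rho+\|h\|_*)$. Choose $\rho$ and then $\delta_0$ so that, for $\|h\|_*<\delta_0$, these two bounds are at most $\rho/2$ and $1/2$. Then $\Psi_h$ has a unique fixed point $z_p(h)$ in the ball. As a uniform limit of the iterates started at $0$, it is holomorphic in $h$, and real for real $h$. The contraction property also gives
\begin{equation}\label{eq:zlip}
z_p(0)=0,\qquad\|z_p(h)-z_p(h')\|_\infty\le C\|h-h'\|_* .
\end{equation}

For $\|a-p\|_*<\delta\le\delta_0/2$, set $G(a)=Wa$ with $W=\exp\{v_p+z_p(a-p)\}$. If $\delta$ is small, this does not depend on the choice of $p$. Indeed, suppose that also $\|a-p'\|_*<\delta$ with $p'\in\Ps_K$. Uniqueness in Lemma~\ref{lem:pot}(a) gives $v_{p'}-v_p=z_p(p'-p)$. Hence $v_{p'}+z_{p'}(a-p')-v_p$ is a fixed point of $\Psi_{a-p}$ with norm at most $C\delta\le\rho$. It therefore equals $z_p(a-p)$.

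Differentiation gives $DG(a)h=Wh+\dot z\,G(a)$, where $\dot z\in\As$ and $\|\dot z\|_\infty\le C\|h\|_*$ by \eqref{eq:zlip}. Since $\|W\|_\infty\le C$, the first two bounds in \eqref{eq:Gbounds} follow. In particular, $\|G(a)-\gamma\|_*\le C\delta$.

For the third bound, fix $f$ and consider the equation
\[
g=T\{fG(a)\}-T\{g\,(G(a)-\gamma)\},\qquad g\in\As .
\]
For small $\delta$, the last term has norm at most $\|g\|_\infty/2$. So there is a solution with $\|g\|_\infty\le C\|f\|_\infty$. The equation says that $(f-g)G(a)$ has zero margins, so this array annihilates $\dot z$. Likewise $DG(a)h$ has zero margins and annihilates $g$. Therefore
\[
(DG(a)h)(f)=(DG(a)h)(f-g)=h\big(W(f-g)\big).
\]
The right-hand side is at most $C\|h\|_1\|f\|_\infty$ in modulus, which proves the third bound. At $a=p$ we have $W=w$ and $g=T(f\gamma)$, which gives the formula for $\varphi_{p,f}$. \qed

\subsection*{Proof of Lemma~\ref{lem:poly}}

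Let $\alpha=1-e^{-1/\kappa}$ and $R=(1-e^{-1-1/\kappa})/\alpha>1$. For $|z|\le R$, the number $1-\alpha z$ has positive real part and modulus in $[e^{-1-1/\kappa},2]$. Hence $t=\phi(z)$ satisfies $-\kappa\le\operatorname{Re}t\le1+\kappa$ and $|\operatorname{Im}t|\le\kappa\pi/2$. So $t$ lies within $2\kappa$ of some $t_0\in[0,1]$, and $|t|\le2$.

By convexity, $u+t_0(p-u)\in\Ps_K$. Its $\|\cdot\|_*$-distance from $a_t=u+t(a-u)$ is at most $2\kappa(K+1)+\delta/2<\delta$. Thus $z\mapsto G(a_{\phi(z)})$ is holomorphic and bounded by $C$ on $|z|\le R$. By Cauchy's estimate, its $m$th Taylor coefficient has norm at most $CR^{-m}$.

The sum of all these coefficients is $G(a)$, since $\phi(1)=1$. The sum of those with $m\le k$ is $G_k(a)$, since the coefficients of $\phi^j$ up to degree $k$ add up to $\omega_{kj}$. This proves the first bound. The second follows in the same way, with $G(a_t)$ replaced by its derivative with respect to $a$ in the direction $h$. That derivative is $t\,DG(a_t)h$, which has norm at most $C\|h\|$. \qed

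\subsection*{Proof of Lemma~\ref{lem:key}}

We perturb $p$ at randomly chosen cells and apply Parseval's identity. Consider $\XX_1,\dots,\XX_N$ with $N=jr$, and let $K'=1+K+\sqrt{2dK}$. Call a slice in direction $\ell$ \emph{crowded} if it contains more than $K'N/r_\ell$ of these points. Let $I$ be the set of $t\in[N]$ such that $\XX_t$ lies in no crowded slice.

Fix $S\subseteq[N]$ with $|S|=j$, and condition on $(\XX_t)_{t\in S}$. These points lie in at most $dj$ slices. Take one of them, in direction $\ell$, and put $\nu=N/r_\ell\ge j$. The number of other points in it is binomial, with mean and variance at most $K\nu$. For the slice to be crowded, this number must exceed $(K'-1)\nu$. By Chebyshev's inequality, this has probability at most $1/(2d\nu)\le1/(2dj)$. Hence
\begin{equation}\label{eq:half}
\mathbb P\big(S\subseteq I\mid(\XX_t)_{t\in S}\big)\ge1/2 .
\end{equation}

Let $\eta=\delta/(4K'N)$ and $h_\zeta=\eta\sum_{t\in I}\zeta_t\ee_{\XX_t}$. On the torus where all $|\zeta_t|=1$, we have $\|h_\zeta\|_*\le\delta/4$. By Lemma~\ref{lem:poly}, the polynomial $\zeta\mapsto HDG_k(p+h_\zeta)\ee_{\XX_1}$ is bounded by $C$ there. If $1\in S\subseteq I$ and $|S|=j$, its coefficient of $\prod_{t\in S\setminus\{1\}}\zeta_t$ is $\eta^{j-1}HD^jG_k(p)[\ee_{\XX_t}:t\in S]$. Parseval's identity gives
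\[
\eta^{2j-2}\sum_{S\ni1,\ |S|=j}\mathbf 1\{S\subseteq I\}\,\big|HD^jG_k(p)[\ee_{\XX_t}:t\in S]\big|^2\le C .
\]
The sum has $\binom{N-1}{j-1}\ge r^{j-1}$ terms. Taking expectations and using \eqref{eq:half}, we find that the mean square in the lemma is at most $2C(\eta^2r)^{1-j}$. Since $(\eta^2r)^{-1}=(4K'/\delta)^2j^2r$, the result follows. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

Steps 1 to 3 hold for any $1\le k\le n$, with constants independent of $k$.

\emph{Step 1: recentring.} For an array $a$, consider
\[
\sum_{J\subseteq[k]}\frac1{(k)_{|J|}}D^{|J|}G_k(a)[\,q_b-a:b\in J\,].
\]
This expression is symmetric in $q_1,\dots,q_k$ and affine in each of them. By Taylor's formula, it equals $G_k(q)$ when all $q_b$ equal $q$. By polarisation, these properties determine it, so it does not depend on $a$. At $a=u$ it is $\tg$. Taking $a=p$ and expanding the block means gives
\begin{equation}\label{eq:hoef}
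\tg=G_k(p)+\sum_{j=1}^kU_j,\qquad U_j=\sum_{S\subseteq[n],\,|S|=j}c_S\,D^jG_k(p)[\ee_{\XX_t}-p:t\in S].
\end{equation}
Here $c_S=0$ unless $S$ meets $j$ different blocks. In that case, $1/c_S$ is $(k)_j$ times the product of their sizes. Since $(k)_j\ge(k/e)^j$ and $n_b\ge n/(2k)$, we have $0\le c_S\le(2e/n)^j$.

\emph{Step 2: second moments.} Let $\XX_1',\dots,\XX_n'$ be an independent copy of the sample, and let $\xi_1,\dots,\xi_n$ be independent uniform signs. Put
\[
Y_S=D^jG_k(p)[\ee_{\XX_t}-\ee_{\XX'_t}:t\in S],\qquad U_j^\sharp=\sum_{|S|=j}c_SY_S\prod_{t\in S}\xi_t .
\]
By symmetry, $U_j^\sharp$ has the same law as $\sum_Sc_SY_S$, whose conditional mean given the original sample is $U_j$. So convex functions have at least as large an expectation at $U_j^\sharp$ as at $U_j$. For $H$ as in Lemma~\ref{lem:key}, that lemma and $\binom nj\le(en/j)^j$ give
\begin{equation}\label{eq:second}
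\E|HU_j|^2\le\E|HU_j^\sharp|^2\le\binom nj\Big(\frac{2e}n\Big)^{2j}4^j\,C(Cj^2r)^{j-1}\le\frac Cn\Big(\frac{Cj}\lambda\Big)^{j-1}.
\end{equation}

\emph{Step 3: a maximal inequality.} Let $L_\ell=\lceil\log_2r_\ell\rceil$. For $0\le m_\ell\le L_\ell$, cut $[r_\ell]$ into consecutive intervals of length $2^{L_\ell-m_\ell}$, the last one possibly shorter. Let $\Ds_\mm$ be the product partition of $\Rs$, and let $\tau_\mm=2^{1-\max_\ell m_\ell}$. Each $B\in\Ds_\mm$ satisfies $|a(B)|\le\tau_\mm\|a\|_*$. By binary expansion, each $[j_1]\times\dots\times[j_d]$ is a disjoint union of boxes, at most one from each $\Ds_\mm$. Hence
\begin{equation}\label{eq:dyad}
\|F_a\|_\infty\le\sum_\mm\max_{B\in\Ds_\mm}|a(B)|,\qquad\text{while}\qquad\sum_{\mm\in\{0,1,\dots\}^d}\tau_\mm^{1/4}\le C .
\end{equation}
We claim that, if $\lambda\ge\log r$ and $j\le\min(k,\lambda)$, then
\begin{equation}\label{eq:max}
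\sqrt n\,\E\max_{B\in\Ds_\mm}|U_j(B)|\le C\tau_\mm^{1/4}(Cj/\lambda)^{(j-1)/4}.
\end{equation}

Let $M=\|p_n+p_n'\|_*\ge2$, where $p'_n$ is the empirical array of the copy. Then $\lambda M$ is a maximum of at most $dr$ variables of the form $(r_\ell/r)N$, with $N$ binomial of mean at most $2nK/r_\ell$. As $e^\theta-1\le2\theta$ on $[0,1]$, we get $\E e^{\lambda M}\le dr\,e^{4K\lambda}\le de^{(4K+1)\lambda}$. Therefore
\begin{equation}\label{eq:M}
\E M^j\le\E e^{jM}\le(\E e^{\lambda M})^{j/\lambda}\le C^j .
\end{equation}

Fix both samples and a box $B\in\Ds_\mm$. Let $\eta=\delta/(4nM)$, $h_\zeta=\eta\sum_t\zeta_t(\ee_{\XX_t}-\ee_{\XX_t'})$ and $Q(\zeta)=G_k(p+h_\zeta)(B)$. On the torus, $\|h_\zeta\|_*\le\delta/4$. The $\|\cdot\|_1$-bound on $DG_k$ gives $|\partial_tQ|\le C\eta$ there. For suitable unimodular $\theta_t$, the $\|\cdot\|_*$-bound gives
\[
\sum_t|\partial_tQ(\zeta)|=\sum_t\theta_t\,\partial_tQ(\zeta)=\big(DG_k(p+h_\zeta)h_\theta\big)(B)\le C\tau_\mm .
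\]
So $\sum_t|\partial_tQ|^2\le C\eta\tau_\mm$ on the torus. By Parseval's identity, the squared moduli of the non-constant coefficients of $Q$ sum to at most $C\eta\tau_\mm$. These coefficients include the numbers $\eta^jY_S(B)$. Hence the conditional variance of $U_j^\sharp(B)$ satisfies
\[
\sigma_B^2=\sum_Sc_S^2Y_S(B)^2\le C\Big(\frac{2e}n\Big)^{2j}\eta^{1-2j}\tau_\mm\le\frac{\tau_\mm}n(CM)^{2j}.
\]

Bonami's inequality states that a real polynomial $Z$ of degree $j$ in independent uniform signs satisfies $\E Z^4\le9^j(\E Z^2)^2$ \citep[Chapter~9]{OD14}. We apply it conditionally on the samples, and then use the Cauchy--Schwarz and Jensen inequalities:
\[
\sqrt n\,\E\max_B|U_j^\sharp(B)|\le\E\Big(9^jn^2\sum_B\sigma_B^4\Big)^{1/4}
\le C^j\tau_\mm^{1/4}(\E M^j)^{1/2}\Big(n\,\E\sum_B\sigma_B^2\Big)^{1/4}.
\]
Now \eqref{eq:max} follows from \eqref{eq:M} and from \eqref{eq:second} with $Ha=(a(B))_{B\in\Ds_\mm}$.

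\emph{Step 4: proof of (a).} Fix $A\ge1$ so that \eqref{eq:second} and \eqref{eq:max} hold with $Aj/\lambda$ in place of $Cj/\lambda$. Take $c_0=1/(32A)$ in \eqref{eq:k}. If $k\ge2$, then $k\le c_0\Lambda$, and \eqref{eq:x} gives
\begin{equation}\label{eq:kk}
\Lambda\ge64,\qquad x\le r^{1/64},\qquad Ak/\lambda\le\max(1,x)/16 .
\end{equation}
In that case $n\ge r^{63/64}\log r$, so $\Lambda\le\lambda+\log r\le2n$. Thus $k\le n$, as required.

By \eqref{eq:k}, $R^{-k}\le C(e^{-c\Lambda}+n^{-1})$. Lemma~\ref{lem:poly}, \eqref{eq:hoef} and \eqref{eq:second} with $Ha=a(f)$ give
\[
\big(\E|\tg(f)-\gamma_p(f)|^2\big)^{1/2}\le CR^{-k}+\frac C{\sqrt n}\sum_{j=1}^k\Big(\frac{Aj}\lambda\Big)^{(j-1)/2}.
\]
If $k=1$ or $x\le1$, the sum is bounded by a constant. Otherwise, by \eqref{eq:kk}, it is at most $Cx^{k/2}\le Cr^{1/64}$. The last term is then at most $Cr^{-1/4}$, because $n\ge r^{63/64}\log r$. Since $r=(1+x)^\Lambda\ge2^\Lambda$ in this case, (a) follows.

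\emph{Step 5: proof of (b).} Take $C_0\ge2$. Then $x\le1$, $\lambda\ge\log r$ and $k\le\lambda$. By \eqref{eq:kk}, for $\beta\in\{1/2,1/4\}$,
\[
\sum_{j=2}^k(Aj/\lambda)^{\beta(j-1)}\le(A/\lambda)^\beta\sum_{j\ge2}j^\beta16^{-\beta(j-2)}\le C\lambda^{-\beta}.
\]
By \eqref{eq:second}, \eqref{eq:dyad} and \eqref{eq:max}, the array $\sqrt n\sum_{j\ge2}U_j$ thus satisfies both bounds claimed for $\mathbb V_n$.

Next, $U_1=DG_k(p)(\bar q-p)$, where $\bar q=k^{-1}\sum_bq_b$. Since $|1/(kn_b)-1/n|\le2k/n^2$, we have $\|\bar q-p_n\|_1\le2k/n$. By Lemma~\ref{lem:poly} and \eqref{eq:Gbounds}, the rest of $\mathbb V_n$ obeys
\[
\big\|\sqrt n\{G_k(p)-\gamma_p+U_1\}-\mathbb W_n\big\|_1^2\le C\Big(nR^{-2k}+\frac{k^2}n\Big)\le Cne^{-c\lambda}+C\,\frac{1+\log^2n}n ,
\]
where we used $\Lambda\ge\lambda$. If $C_0\ge2/c$ for this value of $c$, then $ne^{-c\lambda}=r\lambda e^{-c\lambda}\le\lambda e^{-c\lambda/2}\le C/\lambda$. The display is then at most $C\epsilon_n$. As $\epsilon_n$ is bounded, (b) follows.

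\emph{Step 6: proof of (c).} By (b), it suffices to compare $F_{\mathbb W_n}$ with $F_{\mathbb Z_p}$. For $B\in\Ds_\mm$, let $\varphi_B(\ii)=(DG(p)\ee_\ii)(B)$. By \eqref{eq:Gbounds}, $\sum_{B\in\Ds_\mm}|\varphi_B|\le C$ pointwise, and
\[
p(|\varphi_B|)=\big(DG(p)\{\operatorname{sign}(\varphi_B)p\}\big)(B)\le C\tau_\mm .
\]
For $Z=\mathbb W_n$ or $Z=\mathbb Z_p$, we have $\E Z(B)^4\le3p(\varphi_B^2)^2+p(\varphi_B^4)/n$. Summing over $B$ and using $\tau_\mm\ge1/r\ge1/n$, we get
\[
\E\max_{B\in\Ds_\mm}|Z(B)|\le C\tau_\mm^{1/4}.
\]

In the dyadic decomposition of $F_Z$, discard the boxes with $\max_\ell m_\ell>m_0$. By \eqref{eq:dyad}, the expected uniform error tends to zero as $m_0\to\infty$, uniformly in the table size, $n$ and $p$. What remains is a Lipschitz function of a bounded number of variables $Z(B)$, with bounds depending only on $m_0$ and $d$. For $Z=\mathbb W_n$, these variables form a normalised sum of i.i.d.\ centred vectors which are uniformly bounded. The multivariate central limit theorem holds uniformly over such laws in the bounded-Lipschitz metric. Letting $n\to\infty$ and then $m_0\to\infty$ completes the proof. \qed

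\subsection*{Proof of Theorem~\ref{thm:yule}}

The upper bound is Theorem~\ref{thm:main}(a) with $f=s_1s_2/3$. For the lower bound, assume that $r_1=r$ and put $\sigma=\operatorname{sign}(s_1s_2)$. Fix $\beta\in(0,1/8]$ with $(1+2\beta)/(1-2\beta)\le K$.

\emph{The parametric term.} The copula arrays $u$ and $(1+\beta n^{-1/2}\sigma)u$ have Yule's coefficients at least $\beta/(3\sqrt n)$ apart. The $\chi^2$-divergence between the laws of the two samples is at most $e^{\beta^2}-1$, so their total variation distance is at most $1/4$. Under one of the two arrays, any estimator therefore errs by at least $\beta/(6\sqrt n)$ with probability at least $3/8$.

\emph{Two priors.} For the other term we use moment matching, as in \citet{LNS99} and \citet{WuYang19}. Take numbers $\xi_i=\xi_{r+1-i}\in[-1,1]$, with $\xi_i=0$ in the middle row if $r$ is odd. Define
\[
a_\ii=\frac{1+\beta\xi_{i_1}+\beta\sigma(\ii)}{r_1r_2},\qquad p=\frac a{\|a\|_1}.
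\]
Then $K^{-1}u\le p\le Ku$ and $\|a\|_1\ge3/4$. Dividing row $i$ of $a$ by $1+\beta\xi_i$ makes the row sums uniform. It also makes the column sums uniform, because rows $i$ and $r+1-i$ carry opposite signs. The result is therefore $\gamma_p$, and
\[
\Upsilon(p)=\beta\,u(|s_2|)\,\frac1r\sum_{i=1}^r\frac{|s_1(i)|}{1+\beta\xi_i}.
\]

Let $L=\lceil8\Lambda\rceil$. Under the prior $\Pi_\pm$, let the $\xi_i$ with $i\le r/2$ be independent copies of $\cos\Theta$, where $\Theta$ has density $(1\pm\cos L\theta)/\pi$ on $[0,\pi]$. Their moments $\mu_l^\pm$ agree for $l<L$. On the other hand,
\[
\Big|\frac2\pi\int_0^\pi\frac{\cos L\theta}{1+\beta\cos\theta}\,d\theta\Big|
=\frac2{\sqrt{1-\beta^2}}\Big(\frac{1-\sqrt{1-\beta^2}}\beta\Big)^L\ge(\beta/2)^L .
\]
The two prior means of $\Upsilon$ thus differ by at least $\Delta=(\beta/3)(\beta/2)^L\ge ce^{-C\Lambda}$. Each prior variance is at most $1/r$, since $\Upsilon$ is a sum of at most $r/2$ independent terms bounded by $1/r$.

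Suppose first that $\Delta^2<160/r$. As $e^{-\Lambda}\le1/\Lambda\le r/n$, we have $\Delta^2e^{-\Lambda}\le160/n$. The parametric bound then proves the theorem, with a larger $C$. We may therefore assume that $\Delta^2\ge160/r$. By Chebyshev's inequality, $\Upsilon$ is then at distance less than $\Delta/4$ from its prior mean with probability at least $9/10$.

\emph{The priors cannot be distinguished.} Consider a table of independent Poisson counts with means $16na_\ii$. Fix a pair of rows $\{i,r+1-i\}$. Let $\mathcal L_\xi$ be the likelihood ratio of its counts under $\xi_i=\xi$ against $\xi_i=0$. A direct calculation gives
\[
\E_0\,\mathcal L_\xi\mathcal L_{\xi'}=e^{\nu\xi\xi'},\qquad
\nu=\sum_{\ii\text{ in the pair}}\frac{16n\beta^2}{r_1r_2\{1+\beta\sigma(\ii)\}}\le\frac{32\beta^2\lambda}{1-\beta}\le\lambda .
\]
By \eqref{eq:x}, $L\ge8\lambda\sqrt{1+x}$. By the Cauchy--Schwarz inequality, the total variation distance between the two mixtures for this pair is at most
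\[
\frac12\Big(\sum_{l\ge0}\frac{\nu^l}{l!}(\mu_l^+-\mu_l^-)^2\Big)^{1/2}
\le\Big(\sum_{l\ge L}\frac{\lambda^l}{l!}\Big)^{1/2}
\le\Big(\frac{e\lambda}L\Big)^{L/2}\le(1+x)^{-2\Lambda}=r^{-2}.
\]
The pairs are independent, so the distance for the whole table is at most $1/(2r)\le1/4$. Every test between the priors therefore errs with probability at least $3/8$ under one of them.

The total count is Poisson with mean at least $12n$, so it is smaller than $n$ with probability at most $1/10$. When it is at least $n$, we can draw $n$ of the counted observations without replacement, and they form an i.i.d.\ sample from $p$. Apply a given estimator to this sample, and select the prior whose mean of $\Upsilon$ is nearer. This test can fail only in three ways: the count is too small, $\Upsilon$ is at least $\Delta/4$ from its prior mean, or the estimator errs by at least $\Delta/4$. Hence, for some $p$, the last event has probability at least $3/8-2/10>1/6$. Taking the larger of the two lower bounds proves the theorem. \qed

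\subsection*{Proof of Corollary~\ref{cor}}

(a) By Theorem~\ref{thm:yule}, $\mathcal M_n\to0$ if and only if $\Lambda\to\infty$. Along a subsequence with $r$ bounded, both this condition and the stated one hold. Along a subsequence with $r\to\infty$, we have $1/\Lambda=(1-\log n/\log r)_++o(1)$.

(b) The second claim follows from Theorem~\ref{thm:main}(b). If $n\le c_1r\log r$, then $r\to\infty$ and $\Lambda\le\log r/\log(1+1/c_1)$. Choose $c_1$ so small that the term $e^{-C\Lambda}$ in Theorem~\ref{thm:yule} is at least $r^{-1/4}$. When $n\ge\sqrt r$, this gives $n\mathcal M_n\ge c\sqrt n$. When $n<\sqrt r$, we have $\Lambda\le2$, and so $n\mathcal M_n\ge cn$. \qed

\subsection*{Proof of \eqref{eq:plug}}

Let $g_t(\pi)=2e^t\pi/(2e^t\pi+1-\pi)$. Then $\theta_i=g_0(\pi_i)$ equals $2/3$ in the first half of the rows and $1/3$ in the second. So the first column of $\gamma_p$ is $(\theta_i/r)_i$, and $\Upsilon(p)=-2r^{-1}\sum_is_1(i)\theta_i$.

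Let $N_{i1}$ and $N_i$ be the cell and row counts, and put $\widehat\pi_i=\{N_{i1}+1/(2r)\}/(N_i+1/r)$. Then
\[
\widehat\Upsilon_n=-\frac2r\sum_is_1(i)\,g_{\hat t}(\widehat\pi_i),\qquad\text{where $\hat t$ solves}\quad\frac1r\sum_ig_{\hat t}(\widehat\pi_i)=\frac12 .
\]
Given the row counts, the variables $Y_i=g_0(\widehat\pi_i)-\theta_i$ are independent. By Taylor's formula, their conditional second moments are $O\{(N_i+1)^{-1}\}$, and their conditional means are
\[
\frac{b_i}{N_i+1}+O\big\{(N_i+1)^{-3/2}+r^{-1}(N_i+1)^{-1}\big\},\qquad b_i=-\frac{2\pi_i(1-\pi_i)}{(1+\pi_i)^3}.
\]
Here $b_i=-4/27$ in the first half of the rows and $b_i=-5/27$ in the second. The $N_i$ are binomial with mean $\lambda\to\infty$, so $\lambda/(N_i+1)\to1$ in $L^2$. Hence $r^{-1}\sum_i|Y_i|=o_P(1)$ and, for bounded deterministic weights $w_i$,
\begin{equation}\label{eq:w}
\frac1r\sum_iw_iY_i=\frac1\lambda\Big\{\frac1r\sum_iw_ib_i+o_P(1)\Big\}+O_P(n^{-1/2}).
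\end{equation}

We have $\partial_tg_t=g_t(1-g_t)$, $|\partial_t^2g_t|\le1$ and $\theta_i(1-\theta_i)=2/9$. Monotonicity in $t$ and \eqref{eq:w} with $w_i=1$ give $\hat t=O_P(\lambda^{-1}+n^{-1/2})$. Since $\sum_is_1(i)=0$, replacing $\hat t$ by $0$ changes $\widehat\Upsilon_n$ by only $|\hat t|\,o_P(1)$. It remains to apply \eqref{eq:w} with $w_i=-2s_1(i)$, for which $r^{-1}\sum_iw_ib_i=u(|s_1|)/27\to\sqrt3/54$. \qed

\end{document}
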